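\documentclass[twocolumn]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem Statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\MMD}{\mathrm{MMD}}

\title{Exact Matching by Residual Flows in Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual flows are generative models built by stacking invertible blocks under a Lipschitz constraint. Kong and Chaudhuri gave two bounds on the number of blocks needed to approximate a target distribution in maximum mean discrepancy, both of which grow as the error shrinks. We give one short proof of both bounds. It uses only the weaker of their two sets of conditions, and it shows that a fixed, explicit number of blocks makes the discrepancy exactly zero.
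\end{abstract}

\section{Introduction}\label{sec:intro}

A normalizing flow generates data by passing samples from a source distribution through an invertible map \citep{rezende2015}. In a residual flow, this map is a composition of blocks $\Id+f$, each invertible because $f$ is a contraction \citep{behrmann2019,chen2019}. One such block can distort space only a little. How many are needed to bring the source close to a given target?

\citet{kong2021} studied this question for the maximum mean discrepancy (MMD) of a finite-dimensional feature map $\phi$. Their first theorem states that $\Theta\big(\frac1\delta(\log\frac1\delta)^2\big)$ blocks shrink the squared MMD by a factor $\delta$, if the Jacobian of $\phi$ is Lipschitz and uniformly nondegenerate. Their second theorem lowers the count to $\Theta(\log\frac1\delta)$ under further bounds on $\phi$. In both proofs each block is a gradient step, recomputed from the current distribution. The work lies in expanding the squared MMD in the step size, controlling the remainder, and tuning the step size so that the gains accumulate.

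In this paper, we replace that analysis by one identity. The MMD is the length of a single vector $\psi$, the target's mean feature minus the source's. It therefore vanishes after any map $F$ with
\begin{equation}\label{eq:translate}
\phi(F(z))=\phi(z)+\psi\qquad\text{for all }z.
\end{equation}
To obtain such a map, we move each point for one unit of time so that its feature vector has constant velocity $\psi$. The velocity field that does this is Lipschitz (\textbf{Lemma}~\ref{lem:field}), so each short stretch of the motion is a residual block (\textbf{Lemma}~\ref{lem:block}).

This is the entire argument. It has no Taylor remainder and no induction on the error, and $\delta$ never enters. Beyond calculus and linear algebra, it uses only existence and uniqueness for ordinary differential equations. It yields zero MMD at a fixed depth under the conditions of the first theorem alone (\textbf{Theorem}~\ref{thm:main}), and both earlier bounds follow.

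\section{Related Work}\label{sec:related}

Much of the theory of residual flows concerns what they cannot do \citep{zhang2019,kong2020,cornish2020}. On the positive side, \citet{iske2026} prove $L^1$ universality for bi-Lipschitz flows whose Lipschitz constants are not uniformly bounded. The closest work to ours is \citet{kong2021}, whose setting and conditions we adopt. Their blocks are steps of the MMD gradient flow of \citet{arbel2019}. We know of no other proof of their theorems.

The tools we use are classical. Our velocity field is the pseudoinverse Newton direction \citep{benisrael1966}. Lifting a straight line through a map along such a field is the standard device behind Hadamard's global inverse theorem and Ehresmann's fibration theorem; see \citet{earle1967} and \citet{gutu2004}. The decomposition in our proof of \textbf{Lemma}~\ref{lem:field} is the full-rank case of one due to \citet{wedin1973}, and we derive it in full.

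Cutting a map into near-identity pieces is also a known idea. \citet{bartlett2018} do so for smooth bi-Lipschitz maps on a ball, and \citet{teshima2020} do so for time-one maps of flows. \textbf{Lemma}~\ref{lem:block} is the usual Gr\"onwall-type estimate for this purpose.

Several recent papers steer a distribution through its features. For an invertible feature map, \citet{lascu2026} reach a prescribed mean feature with the map $z\mapsto\phi^{-1}(\phi(z)+\psi)$, which is the solution of \eqref{eq:translate} in that case. \citet{raffo2026} pull a feature velocity back to the data space by pointwise least squares; their feature map is an immersion, so in general only part of the velocity is realized. \citet{lempereur2026} keep moments on a prescribed path using an averaged Gram matrix of feature gradients. Our contribution is to observe that the conditions of \citet{kong2021} allow \eqref{eq:translate} to be solved exactly by finitely many residual blocks, whether or not $\phi$ is invertible.

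\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We fix a differentiable feature map $\phi:\R^d\to\R^{d_\phi}$ with $d_\phi<\infty$. Its Jacobian $J(z)$ is the $d\times d_\phi$ matrix whose columns are the gradients $\nabla\phi_j(z)$.

\begin{definition}[MMD, \citealp{gretton2012}]
Let $q,p$ be distributions on $\R^d$ under which $\phi$ has a finite mean. Their MMD for the kernel $\phi(x)^\top\phi(z)$ is
\[
\MMD(q,p)=\|\E_{x\sim p}\phi(x)-\E_{z\sim q}\phi(z)\|.
\]
\end{definition}

\begin{definition}[Residual flows]
A residual block is a map $\Id+f$, where $f:\R^d\to\R^d$ is any $\frac12$-Lipschitz function. We write $\mathcal F_N$ for the set of compositions of $N$ residual blocks.
\end{definition}

Let $F\#q$ denote the law of $F(z)$ when $z\sim q$. The problem posed by \citet{kong2021} is the following.

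\begin{problem}
Given a source $q$, a target $p$ and $\delta\in(0,1)$, find $N$ and $F\in\mathcal F_N$ with
\begin{equation}\label{eq:goal}
\MMD(F\#q,p)^2\le\delta\cdot\MMD(q,p)^2.
\end{equation}
\end{problem}

Their first theorem has two conditions, and these are all that we assume.
\begin{enumerate}
\item[(C1)] For some $b>0$ and all $z$, we have $\sigma_{\min}(J(z))\ge\sqrt b$, in the sense that $J(z)^\top J(z)\succeq bI$.
\item[(C2)] Every entry of $J$ is $L_{\mathrm{Jac}}$-Lipschitz.
\end{enumerate}
The matrix inequality in (C1) is the form used in their proof; see also Section~\ref{sec:conditions}. Their second theorem additionally bounds $J$, the Hessians of the $\phi_j$, and the Lipschitz constant of $\phi$.

Set $L=\sqrt{d\,d_\phi}\,L_{\mathrm{Jac}}$. Since the operator norm is at most the Frobenius norm, (C2) gives
\begin{equation}\label{eq:Jlip}
\|J(x)-J(y)\|\le L\|x-y\|.
\end{equation}

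We also use the Picard--Lindel\"of theorem \citep[Chapter~2]{teschl2012}. If $v:\R^d\to\R^d$ is globally Lipschitz, then for each $z$ the equation
\[
\tfrac{d}{dt}\Phi_t(z)=v(\Phi_t(z)),\qquad\Phi_0(z)=z
\]
has a unique $C^1$ solution, defined for all $t\in\R$. We call $\Phi_t$ the time-$t$ map of $v$. By uniqueness, $\Phi_{s+t}=\Phi_s\circ\Phi_t$.

\section{A Constant Bound with Feature Translation}\label{sec:main}

In this section, we build a residual flow that satisfies \eqref{eq:translate}. When a point $z$ moves with velocity $v$, its feature vector moves with velocity $J(z)^\top v$. We want the latter to equal $\psi$, so we take the shortest solution of $J(z)^\top v=\psi$.

\begin{definition}\label{def:field}
Let $\psi=\E_{x\sim p}\phi(x)-\E_{z\sim q}\phi(z)$, so that $\|\psi\|=\MMD(q,p)$. Under \emph{(C1)}, the Newton field is
\[
v(z)=J(z)\big(J(z)^\top J(z)\big)^{-1}\psi.
\]
It satisfies $J(z)^\top v(z)=\psi$ for every $z$.
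\end{definition}

This field is fixed once and never updated. Our first lemma shows that it is Lipschitz, even when $J$ is unbounded.

\begin{lemma}\label{lem:field}
Under \emph{(C1)} and \emph{(C2)}, the Newton field is Lipschitz with constant $2L\|\psi\|/b$.
\end{lemma}

The second lemma turns any Lipschitz field into residual blocks.

\begin{lemma}\label{lem:block}
Let $v:\R^d\to\R^d$ be $\Lambda$-Lipschitz, and let $h>0$ satisfy $\Lambda h\le\frac13$. Then the time-$h$ map of $v$ is a residual block.
\end{lemma}

Together, the two lemmas give our main result.

\begin{theorem}\label{thm:main}
Assume \emph{(C1)} and \emph{(C2)}, and let $q,p$ be any distributions under which $\phi$ has a finite mean. For every positive integer
\begin{equation}\label{eq:depth}
N\ \ge\ \frac{6\sqrt{d\,d_\phi}\,L_{\mathrm{Jac}}}{b}\,\MMD(q,p),
\end{equation}
there is an $F\in\mathcal F_N$ with $\MMD(F\#q,p)=0$. All $N$ blocks of $F$ can be taken equal.
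\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. The map $F$ is the time-one map of the Newton field, and its block is the time-$\frac1N$ map.

\textbf{Theorem}~\ref{thm:main} contains Theorems~1 and~2 of \citet{kong2021}. Let $N_0$ be the least positive integer satisfying \eqref{eq:depth}. It does not depend on $\delta$, and \eqref{eq:goal} is achieved at every depth $N\ge N_0$. In particular, it is achieved at
\[
N=N_0\big\lceil\tfrac1\delta(\log\tfrac1\delta)^2\big\rceil
\quad\text{and at}\quad
N=N_0\big\lceil\log\tfrac1\delta\big\rceil,
\]
which are their two rates.

\section{A Closer Look at the Conditions}\label{sec:conditions}

In this section, we give two examples that relate our conditions to the original statements. Neither is used in the proof.

\paragraph{The meaning of (C1).}
Condition (C1) forces $d_\phi\le d$. For $d_\phi>d$, one might try to read $\sigma_{\min}$ as the least of the $d$ singular values of $J$. Both original theorems would then be false. Take $d=1$ and $\phi(z)=(z,\cos z)$. The only singular value of $J$ lies in $[1,\sqrt2]$, and the first and second derivatives of $\phi$ are bounded. Let $q$ be the point mass at $0$ and let $p$ be uniform on $\{-\pi,\pi\}$, so that $\MMD(q,p)^2=4$. For any $F$, with $a=F(0)$,
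\[
\MMD(F\#q,p)^2=a^2+(1+\cos a)^2\ge1,
\]
because $\cos a>0$ when $|a|\le1$. Hence \eqref{eq:goal} fails for $\delta<\frac14$.

\paragraph{Unbounded Jacobians.}
The blocks of \citet{kong2021} are gradient steps $z\mapsto z+\epsilon J(z)\psi$. Under (C1) and (C2) alone, such a step can fail. Take $d=3$ and $\phi(z)=z_1z_2+z_3$, for which $b=L_{\mathrm{Jac}}=1$. Let $q$ be the law of $(X,0,0)$ with $\E X^2=\infty$, and let $p$ be the point mass at $(0,0,1)$. Then $\psi=1$. The step sends $(X,0,0)$ to $(X,\epsilon X,\epsilon)$, whose feature $\epsilon(X^2+1)$ has infinite mean for every $\epsilon>0$. So the $\mathcal O(\epsilon^2)$ remainder in the original proof of the first theorem needs an extra assumption, such as a bound on $J$. \textbf{Theorem}~\ref{thm:main} shows that the statement itself needs none.

\section{Conclusions}\label{sec:conclusion}

Under the conditions of \citet{kong2021}, a residual flow can translate every feature vector by the same amount. This one fact gives both of their depth bounds, and it gives zero MMD with $\mathcal O(1+L\cdot\MMD(q,p)/b)$ identical blocks.

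Two limitations of their setting remain. With $d_\phi\le d$ features, zero MMD means that finitely many means agree, not that the distributions are equal. Depth bounds for characteristic kernels would need a different argument. Also, a block may use any $\frac12$-Lipschitz function, and ours is defined by a differential equation. It would be useful to know how large a Lipschitz network must be to approximate it.

\onecolumn
\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:field}}
\begin{proof}
Put $R=J(J^\top J)^{-1}$ and $w=(J^\top J)^{-1}\psi$, so that $v=R\psi=Jw$. By (C1), $R^\top R=(J^\top J)^{-1}\preceq I/b$. Hence, at every point,
\[
\|R\|\le1/\sqrt b,\qquad\|v\|\le\|\psi\|/\sqrt b,\qquad\|w\|\le\|\psi\|/b.
\]
Fix $x,y$. Let $D=J(y)-J(x)$, and let $P=R(x)J(x)^\top$ be the orthogonal projection onto the column space of $J(x)$. Using $J(x)^\top v(x)=\psi=J(y)^\top v(y)$ in the first line and $(I-P)J(x)=0$ in the second, we get
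\begin{align*}
P\big(v(x)-v(y)\big)&=R(x)\big(\psi-J(x)^\top v(y)\big)=R(x)D^\top v(y),\\
(I-P)\big(v(x)-v(y)\big)&=-(I-P)J(y)w(y)=-(I-P)Dw(y).
\end{align*}
Each right-hand side has norm at most $\|D\|\|\psi\|/b$, and $\|D\|\le L\|x-y\|$ by \eqref{eq:Jlip}. Adding the two lines proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}
\begin{proof}
Fix $x,y$, and let
\[
u(t)=\big(\Phi_t(x)-x\big)-\big(\Phi_t(y)-y\big)=\int_0^t\big[v(\Phi_s(x))-v(\Phi_s(y))\big]\,ds.
\]
Let $M$ be the maximum of the continuous function $\|u\|$ on $[0,h]$. Since $\Phi_s(x)-\Phi_s(y)=x-y+u(s)$,
\[
M\le\Lambda h\big(\|x-y\|+M\big)\le\tfrac13\big(\|x-y\|+M\big).
\]
Thus $\|u(h)\|\le M\le\frac12\|x-y\|$, which says that $\Phi_h-\Id$ is $\frac12$-Lipschitz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \textbf{Lemma}~\ref{lem:field}, the Newton field $v$ is $\Lambda$-Lipschitz with $\Lambda=2L\|\psi\|/b$. Let $\Phi_t$ be its time-$t$ map and set $F=\Phi_1$. Condition \eqref{eq:depth} says that $\Lambda/N\le\frac13$, so $\Phi_{1/N}$ is a residual block by \textbf{Lemma}~\ref{lem:block}. As $F$ is the $N$-fold composition of $\Phi_{1/N}$, it lies in $\mathcal F_N$.

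By the chain rule, for every $z$,
\[
\frac{d}{dt}\phi(\Phi_t(z))=J(\Phi_t(z))^\top v(\Phi_t(z))=\psi.
\]
Integrating over $[0,1]$ gives $\phi(F(z))=\phi(z)+\psi$. Therefore $\phi\circ F$ is $q$-integrable, and
\[
\E_{z\sim q}\phi(F(z))=\E_{z\sim q}\phi(z)+\psi=\E_{x\sim p}\phi(x).
\]
That is, $\MMD(F\#q,p)=0$.
\end{proof}

\end{document}
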